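# Global Risk Bounds and Minimax Rates for the Elastic Net Penalty in Linear Mixed Models with Bounded Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Linear mixed model; Elastic Net penalty; Random effects covariance; Minimax rate

## Abstract

The Elastic Net for linear mixed models penalizes both the fixed effects and the scale of the random effects. Its existing theory locates one local maximizer of the penalized likelihood after the null parameters have been set to zero. We bound the risk of every global maximizer, with the random effects penalty placed on the standard deviations. The numbers $p$ and $q$ of candidate fixed and random effects may both far exceed the number $m$ of subjects, and the covariance matrix is unstructured and may be singular. We assume bounded cluster sizes, an identifiable sub-Gaussian random design, bounded response variance, six moments for the residuals, and a known lower bound on the error variance.

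Suppose that $s$ fixed and $k$ random effects are active. With suitable tuning, the estimator is consistent once $s\log(pm)+k\log(qm)=o(m)$, whatever the rank of the covariance matrix. If the nonzero eigenvalues of that matrix are bounded away from zero, the squared error is of order $\{s\log(pm)+k\log(qm)\}/m$. When $p$ and $q$ are at least a power of $m$ and exceed $s$ and $k$ by a polynomial factor, no estimator improves on this condition or on this rate. Under similar dimension conditions the estimator is also rate optimal over $\ell_1$ balls, with no restriction on the rank. The results concern the optimizer of a nonconvex criterion, not an algorithm for finding it.

## 1 Introduction

Linear mixed models (LMMs) describe repeated measurements through effects that are common to all subjects and effects that vary between subjects. With many candidates of both kinds, estimation requires regularization. The random effects are the harder part, because $q$ of them have $q(q+1)/2$ covariance parameters, which enter the likelihood in a nonconvex way.

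Sidi, Ritov and Ungar (2017) proposed the linear mixed model Elastic Net (LMMEN), which places an $\ell_1$ and an $\ell_2$ penalty on each kind of effect. Their Theorem 1 holds the null parameters at zero. It asserts that the restricted criterion then has a local maximizer within $O_P(w_m)$ of the truth, where $w_m\sqrt m\to\infty$. It assumes a positive definite Fisher information and bounded third derivatives. It does not describe the estimator obtained without knowledge of the active set, and it does not say how the error depends on $p$ and $q$.

This paper answers both questions, under conditions C1–C3 below and with the penalty on the standard deviations of the random effects.

- The bounds hold in finite samples for every global optimizer. No sparsity, rank or norm constraint is imposed on the search, and normality is not assumed.
- The number of subjects needed for consistency is linear in the number $k$ of active random effects, although these have up to $k(k+1)/2$ nonzero covariance parameters.
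- Lower bounds show that the rates are optimal over $\ell_1$ balls, and over sparse models whose nonzero covariance eigenvalues are bounded away from zero. The dimension conditions for these claims are given in Corollary 1.

Section 2 gives the model and reviews earlier work. Section 3 reparameterizes the covariance, Section 4 defines the estimator, and Section 5 specifies the tuning. The theorems are in Section 6, and Section 7 discusses their limits. The proofs are in Appendix A.

## 2 Model

We observe independent and identically distributed triples $(X_i,Z_i,y_i)$, $i=1,\dots,m$, with $m\ge3$ and

$$y_i=X_i\beta+Z_ib_i+\epsilon_i,\qquad \operatorname{Cov}(y_i\mid X_i,Z_i)=V_i=Z_i\Psi Z_i'+\sigma^2I_{n_i}.$$

Here $X_i$ is $n_i\times p$, $Z_i$ is $n_i\times q$, and $\Psi\succeq0$ is the covariance matrix of $b_i$. The two designs may share columns. The parameter is $\phi=(\beta,\Psi,\sigma^2)$, with true value $\phi_0$.

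Bondell, Krishna and Ghosh (2010) and Ibrahim et al. (2011) studied joint selection by penalized likelihood in low dimensions. Fan and Li (2012) selected effects with a proxy in place of $\Psi$. Li et al. (2018) gave asymptotic results for a doubly penalized restricted likelihood. Li, Cai and Li (2022) obtained optimal rates for sparse fixed effects and a small number of variance components. Yue, Lila and Shojaie (2024) allowed both dimensions to be large and estimated variance components by penalized moments.

The closest result for a global optimizer is that of Schelldorfer, Bühlmann and van de Geer (2011). For fixed designs and a fixed cluster size, they obtain excess risk of order $s\log^4(m)\log(p\vee m)/m$. Their random effects are specified in advance, $\Psi$ is positive definite with few parameters, and the search is confined to a bounded set. Thompson, Wand and Wang (2025) bound the Kullback–Leibler divergence of an $\ell_0$ method with diagonal $\Psi$. Chen, Wang and Yu (2026) allow unstructured $\Psi$ in a convex moment method. They prove support recovery for a surrogate problem in which $\beta$ is known, under an irrepresentability condition.

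We know of no earlier optimal rate for a penalized likelihood estimator of an unstructured $\Psi$ with $q\gg m$.

| Research | Estimator analyzed | Covariance | Guarantee |
|---|---|---|---|
| This paper | Global optimizer | Unstructured, $q\gg m$ allowed | Upper and lower risk bounds |
| Sidi et al. (2017) | Local optimizer on the true support | Unstructured, $q<m$ | $w_m$ consistency |
| Schelldorfer et al. (2011) | Global optimizer on a bounded set | Few parameters | Oracle inequality |
| Thompson et al. (2025) | $\ell_0$ optimizer | Diagonal | Kullback–Leibler bound |
| Chen et al. (2026) | Moment estimator, $\beta$ known | Unstructured | Support recovery |

*Table 1: Guarantees for regularized linear mixed models.*

A related problem arises in sparse phase retrieval. Oymak et al. (2015) showed that adding a convex sparsity penalty to a trace penalty requires a sample size quadratic in the sparsity. McRae, Romberg and Davenport (2022) reached linear sample size for rank one matrices with an atomic norm that mixes the $\ell_1$ and $\ell_2$ norms of the factors. Our bound (A.5) on quadratic forms uses the same geometry.

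## 3 Reparameterization of the Linear Mixed Model

Following Chen and Dunson (2003), write $\Psi=\Lambda\Gamma\Gamma'\Lambda$, with $\Lambda=\operatorname{diag}(d_1,\dots,d_q)$ nonnegative and $\Gamma$ lower triangular. We scale the rows of $\Gamma$ to have length one. Every $\Psi\succeq0$ has such a representation, and

$$d_j=\sqrt{\Psi_{jj}}$$

is the standard deviation of random effect $j$.

This scaling differs from that of Sidi et al., who give $\Gamma$ a unit diagonal. Under that convention $d_j$ can tend to zero while the products $d_j\gamma_{jl}$, $l<j$, stay fixed. Effect $j$ then remains in the model at a vanishing cost. Our results are for the scaling above.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. For a matrix $G$ with rows $G_j$, let $\|G\|_{2,1}=\sum_j|G_j|$, and let $G_S$ consist of the rows indexed by $S$. Every factorization $\Psi=GG'$ satisfies

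$$\|d\|_1=\|G\|_{2,1},\qquad |d|^2=\|G\|_F^2=\operatorname{tr}\Psi .$$

An $\ell_1$ penalty on $d$ is therefore a group penalty on the rows of a factor, as in Ibrahim et al. (2011). A ridge penalty on $d$ is a trace penalty on $\Psi$.

## 4 Simultaneous Variable Selection and Estimation via Regularization Penalties

The criterion to be minimized is

$$Q(\phi)=\frac1{2m}\sum_{i=1}^m\Big\{\log\det V_i+(y_i-X_i\beta)'V_i^{-1}(y_i-X_i\beta)\Big\}+\operatorname{pen}(\phi),$$

$$\operatorname{pen}(\phi)=\lambda_1^f\|\beta\|_1+\lambda_2^f|\beta|^2+\lambda_1^r\|d\|_1+\lambda_2^r|d|^2 .$$

The likelihood can be unbounded as $\sigma\to0$. We therefore assume a known positive lower bound for $\sigma$, and choose units in which it equals one. The search is over $\beta\in\mathbb R^p$, $\Psi\succeq0$ and $\sigma^2\ge1$. We also treat the case of known variance, in which $\sigma$ is held at $\sigma_0$.

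When $\lambda_1^f,\lambda_1^r>0$, the criterion is continuous and coercive, so a global minimizer exists. Below, $\hat\phi$ is any measurable point of the search space with

$$Q(\hat\phi)\le Q(\phi_0).\tag{1}$$

This includes every measurable choice of global minimizer. The loss and the risk are

$$\mathcal L(\hat\phi)=|\hat\beta-\beta_0|^2+\|\hat\Psi-\Psi_0\|_F^2,\qquad \operatorname{Risk}(\hat\phi)=E\min\{1,\mathcal L(\hat\phi)\}.$$

A risk bound $\rho_m\to0$ implies $\mathcal L(\hat\phi)=O_P(\rho_m)$.

## 5 Tuning Parameters Selection

Put

$$a_p=\sqrt{\log(pm)/m},\qquad a_q=\sqrt{\log(qm)/m}.$$

For a sufficiently large constant $A$ we require

$$\lambda_1^f\ge Aa_p,\qquad \lambda_1^r\ge Aa_q,\qquad \lambda_2^f,\lambda_2^r\ge0.\tag{2}$$

These choices do not involve the sparsity or the rank. Only the fast rate with unknown $\sigma$ needs more, namely $\lambda_2^r\ge A\sqrt k\,a_q$, where $k$ is an upper bound on the number of active random effects. In that proof the ridge term prevents $\hat\Psi$ from absorbing error variance through many small spurious eigenvalues.

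## 6 Asymptotics

Fix constants $n\ge1$ and $K\ge1$. Nothing is assumed about the sizes of $p$ and $q$.

**C1** Given $(X_i,Z_i)$, the residual $y_i-X_i\beta_0$ has mean zero and covariance $V_{0i}=Z_i\Psi_0Z_i'+\sigma_0^2I$. Its standardized version $\xi_i=V_{0i}^{-1/2}(y_i-X_i\beta_0)$ satisfies $E(|\xi_i|^6\mid X_i,Z_i)\le K$. Also $|\beta_0|\le K$, $\operatorname{tr}\Psi_0\le K$ and $1\le\sigma_0^2\le K$.

**C2** We have $n_i\le n$. For all unit vectors $u$ of the appropriate dimension, $E\exp(|X_iu|^2/K)\le2$ and $E\exp(|Z_iu|^2/K)\le2$.

**C3** For every vector $u$ and every symmetric matrix $\Delta$,

$$\Pr\big(|X_iu|\ge|u|/K\big)\ge\frac1K,\qquad \Pr\Big(\min_{t\in\mathbb R}\|Z_i\Delta Z_i'+tI\|_F\ge\|\Delta\|_F/K\Big)\ge\frac1K .$$

Condition C3 is a small-ball condition in the sense of Mendelson (2015). Two observations per subject can suffice for it. Suppose that C2 holds, that $EX_i'X_i\succeq I/K$, and that two rows $z_1,z_2$ of $Z_i$ are independent with $Ez_lz_l'\succeq I/K$. The off-diagonal entry $z_1'\Delta z_2$ then has second moment at least $\|\Delta\|_F^2/K^2$ and fourth moment at most a constant times $\|\Delta\|_F^4$. The Paley–Zygmund inequality, applied to this entry and to $|X_iu|$, gives C3 with a larger $K$. The rows need not be centered, so a random intercept is allowed.

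Let $S_f$ be the support of $\beta_0$ and $S_r$ the support of $d_0$.

**Theorem 1.** *Assume C1–C3. There are constants $A$ and $C$, depending only on $n$ and $K$, such that the following hold for tuning parameters satisfying (2) and every estimator satisfying (1).*

*(a) With no further assumption,*

$$\operatorname{Risk}(\hat\phi)\le C\{\operatorname{pen}(\phi_0)+\lambda_1^f+\lambda_1^r\}.$$

*(b) Let $|S_f|\le s$ and $|S_r|\le k$, where $s,k\ge1$. Let every nonzero eigenvalue of $\Psi_0$ be at least $\psi\in(0,1]$. Suppose that either $\lambda_2^r\ge A\sqrt k\,a_q$ or $\sigma$ is held at $\sigma_0$. Then*

$$E\min\Big\{1,\ \mathcal L(\hat\phi)+\lambda_1^f\|\hat\beta_{S_f^c}\|_1+\lambda_1^r\|\hat d_{S_r^c}\|_1\Big\}\le C\rho,$$

*where*

$$\rho=s(\lambda_1^f)^2+(\lambda_2^f)^2+\frac{k(\lambda_1^r)^2+(\lambda_2^r)^2}{\psi}.$$

Part (b) also bounds the total weight given to inactive effects. It places no lower bound on individual coefficients or standard deviations. Since $\operatorname{rank}\Psi_0\le K/\psi$, a constant $\psi$ means a bounded rank. This covers any fixed covariance matrix on a fixed active set, as well as a growing number of effects driven by a few latent factors.

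For the lower bounds, let the random effects and errors be Gaussian and independent of the design, with $\sigma_0=1$ known, $|\beta|\le1$ and $\operatorname{tr}\Psi\le2$. Within this model define two classes.

- $\mathcal S(s,k,\psi)$ has at most $s$ active fixed effects, at most $k$ active random effects, and nonzero eigenvalues at least $\psi$.
- $\mathcal B(R_f,R_r)$ has $\|\beta\|_1\le R_f$ and $\|d\|_1\le R_r$.

Let $\mathcal M(\cdot)$ be the infimum, over all estimators, of the largest risk on a class.

**Theorem 2.** *Let the design have any distribution satisfying C2.*

*(a) Let $1\le s\le p/8$, $2\le k\le q/8$, $0<\psi\le1$ and $r=\min\{\lfloor1/\psi\rfloor,\lfloor k/2\rfloor\}$. For a constant $c=c(n,K)>0$,*

$$\mathcal M(\mathcal S(s,k,\psi))\ge c\min\Big\{1,\frac{s\log(p/s)+k\log(q/k)}m\Big\}+c\min\Big\{\frac{kr}m,\frac1r\Big\}.$$

*(b) Fix $\kappa\in(0,1)$. Let $R_f\ge1$, $R_r\ge2$, $R_f\sqrt m\le p^{1-\kappa}$ and $R_r\sqrt m\le q^{1-\kappa}$. For $m\ge m_0(\kappa)$ and a constant $c=c(n,K,\kappa)>0$,*

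$$\mathcal M(\mathcal B(R_f,R_r))\ge c\min\{1,R_fa_p+R_ra_q\}.$$

**Corollary 1.** *Assume C1–C3, and take $\lambda_1^f=Aa_p$, $\lambda_1^r=Aa_q$ and $0\le\lambda_2^f\le\lambda_1^f$.*

*(i) Let $0\le\lambda_2^r\le\lambda_1^r$. If $\|\beta_0\|_1\le R_f$ and $\|d_0\|_1\le R_r$, with $R_f,R_r\ge1$, then*

$$\operatorname{Risk}(\hat\phi)\le C(R_fa_p+R_ra_q).$$

*This is the minimax rate on $\mathcal B(R_f,R_r)$ under the conditions of Theorem 2(b).*

*(ii) With the same tuning, if at most $s\ge1$ fixed and $k\ge1$ random effects are active, then for any rank and eigenvalues*

$$\operatorname{Risk}(\hat\phi)\le C\sqrt{\{s\log(pm)+k\log(qm)\}/m}.$$

*(iii) Suppose in addition that the nonzero eigenvalues of $\Psi_0$ are at least $\psi\in(0,1]$. Take $\lambda_2^r=A\sqrt k\,a_q$, or any smaller nonnegative value if $\sigma$ is held at $\sigma_0$. Then*

$$\operatorname{Risk}(\hat\phi)\le C\,\frac{s\log(pm)+\psi^{-1}k\log(qm)}m .$$

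*Finally, suppose that $p,q\ge m^\kappa$, $s\le p^{1-\kappa}$ and $2\le k\le q^{1-\kappa}$ for a fixed $\kappa>0$, and let $m\to\infty$. Then $s\log p+k\log q=o(m)$ is necessary and sufficient for uniformly consistent estimation over models with these numbers of active effects. For fixed $\psi$, the rate in (iii), capped at one, is the minimax rate on $\mathcal S(s,k,\psi)$.*

In the setting of Sidi et al., $p$ and $q$ are powers of $m$ and $\sigma$ is not among the estimated parameters. For fixed $\psi$, part (iii) then gives squared error of order $(s+k)\log(m)/m$, with tuning that does not depend on $s$, $k$ or $\psi$. Their $w_m$ may be smaller by a logarithmic factor because their estimator is given the support. Theorem 2 shows that this factor cannot be removed uniformly when the support is unknown. For fixed $q$ and fixed $\Psi_0$, part (iii) gives the rate of Schelldorfer et al. without the factor $\log^4m$, though for random designs in place of fixed ones.

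## 7 Discussion

Under C1–C3, the Elastic Net likelihood estimates an unstructured covariance matrix consistently at a cost of about $\log(qm)$ subjects per active random effect. The lasso term controls which rows of the covariance factor are used, and the ridge term controls its superfluous columns.

Several questions remain open.

- For growing rank, the fast rate does not match the lower bound. If $\psi=1/r$ with $r\le k/2$ and $kr^2\le m$, the two differ by a factor of at most order $\min(r,\log q)$ in the range of Corollary 1.
- We bound the weight on inactive effects but do not prove exact support recovery.
- We give no efficient algorithm that is guaranteed to reach (1).
- The constants depend on the cluster size, the response variance and the design constants. Growing clusters and arbitrarily strong collinearity are not covered.

## A Appendix: Proofs

Positive constants $c$ and $C$ may change from line to line. They depend only on $n$ and $K$ unless stated otherwise, and never on $A$ before the proof of Corollary 1. We drop the subject index. The symbol $P$ denotes expectation over one subject with the parameter held fixed, and $P_m$ denotes the sample average. For a function $F(\mu,V)$, write $F_\phi=F(X\beta,Z\Psi Z'+\sigma^2I)$. Lipschitz constants refer to the norm $(|\mu|^2+\|V\|_F^2)^{1/2}$ on the set $V\succeq I$.

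Expanding a symmetric $\Delta$ in its eigenvectors and using C2 and Minkowski's inequality gives

$$\big(E\|Z\Delta Z'\|_*^l\big)^{1/l}\le Cl\,\|\Delta\|_*,\qquad l\ge1.\tag{A.1}$$

Taking $\Delta=uu'$ in C3 gives $E|Zu|^2\ge|u|^2/K^2$. Together with (A.1) and the Paley–Zygmund inequality, this yields, for every matrix $M$ with $q$ rows,

$$\Pr\big(\|ZM\|_F^2\ge c\|M\|_F^2\big)\ge c.\tag{A.2}$$

We will also use $(x-a)_+\le x^2/(4a)$ for $a>0$.

### A.1 A truncated likelihood ratio

Let $\ell(\mu,V)=\frac12\log\det V+\frac12(y-\mu)'V^{-1}(y-\mu)$, which is nonnegative for $V\succeq I$. Put $\ell_0=\ell_{\phi_0}$ and $v=\|V_0\|_{\rm op}\ge1$. For a constant $b\ge1$ define

$$f(\mu,V)=\min\{\ell(\mu,V)-\ell_0,\ bv\},\qquad \mathcal E(\phi)=Pf_\phi .$$

One-sided truncation of a likelihood ratio is a classical device (Wong and Shen, 1995). Here the truncation level depends on the design.

**Lemma 1.** *The constant $b$ can be chosen so that the following hold.*

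*(i) For some $w\ge\ell_0$ with $Ew^3\le C$, the function $f$ is $w$-Lipschitz and $|f|\le w$.*

*(ii) We have $\mathcal E(\phi)\ge0$. If $\Pr\big(|X(\beta-\beta_0)|^2+\|V-V_0\|_F^2\ge x^2\big)\ge\pi>0$, where $V=Z\Psi Z'+\sigma^2I$, then $\mathcal E(\phi)\ge c_\pi\min(1,x^2)$. In particular, $\mathcal E(\phi)\ge c\min\{1,\mathcal L(\phi)\}$.*

*Proof.* (i) Put $w_1=\ell_0+bv\ge1$, so that $f+\ell_0=\min(\ell,w_1)$ and $|f|\le w_1$. Where $\ell\le w_1$, the residual $e=y-\mu$ satisfies $|V^{-1}e|^2\le e'V^{-1}e\le2w_1$. On that set the gradients $-V^{-1}e$ and $\frac12(V^{-1}-V^{-1}ee'V^{-1})$ have norm at most $Cw_1$. Integrating along segments shows that $f$ is $Cw_1$-Lipschitz. Since $w_1\le C(v+|\xi|^2)$, C1 and (A.1) give $Ew_1^3\le C$.

(ii) Condition on the design. Put $h=\ell_\phi-\ell_0$, $\Omega=V_0^{1/2}V^{-1}V_0^{1/2}$ and $a=V_0^{-1/2}X(\beta-\beta_0)$. Then

$$2h=-\log\det\Omega+\xi'(\Omega-I)\xi-2a'\Omega\xi+a'\Omega a .$$

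If $\omega_j$ are the eigenvalues of $\Omega$, the conditional mean of $h$ is

$$D=\tfrac12\sum_j(\omega_j-1-\log\omega_j)+\tfrac12a'\Omega a .$$

We have $0<\omega_j\le v$, and $\omega-1-\log\omega\ge(\omega-1)^2/(2v)$ on $(0,v]$. By C1, the conditional variance of $h$ is therefore at most

$$C(\|\Omega-I\|_F^2+|\Omega a|^2)\le C_1vD .$$

Choose $b=\max(1,4C_1)$ and consider two cases.

- If $D\le bv/2$, then $(h-bv)_+\le(h-D)^2/(2bv)$. The conditional mean of $f_\phi$ is at least $D-C_1D/(2b)\ge D/2$.
- If $D>bv/2$, then $f_\phi\ge bv/4-(D/2-h)_+\ge bv/4-(h-D)^2/(2D)$. The conditional mean is at least $bv/4-C_1v/2\ge1/8$.

Hence $\mathcal E(\phi)\ge\frac18E\min(1,D)$.

When $D\le1$, all $\omega_j$ lie in a fixed compact subinterval of $(0,\infty)$. In that case

$$D\ge c(\|\Omega^{-1}-I\|_F^2+|a|^2)\ge c\,v^{-2}\big(\|V-V_0\|_F^2+|X(\beta-\beta_0)|^2\big).$$

By Markov's inequality, $v\le C/\pi$ outside an event of probability $\pi/2$. This proves the second assertion. The last assertion follows by applying it to each of the two events in C3. ∎

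### A.2 A uniform deviation bound

**Lemma 2.** *Let $F(\mu,V)$, which may depend on the subject's data, be $w$-Lipschitz with $|F|\le w$ and $Ew^3\le K_1$. Fix $T\ge1$, an integer $k\ge0$ and a set $S$ with $|S|\le k$. Fix $\phi_*=(\beta_*,L_*L_*',\sigma_*^2)$, where $\sigma_*\ge1$ and $L_*$ is $q\times r$ with $0\le r\le q$, vanishes outside the rows in $S$, and has $\|L_*\|_F^2\le T$. Consider all $(\beta,H,M,\sigma^2)$, with $M$ of size $q\times q$, such that*

$$\Psi=(L_*+H)(L_*+H)'+MM',\qquad \operatorname{tr}\Psi\le T,\qquad\sigma\ge1 .$$

*Put $\delta=\beta-\beta_*$, $t=\sigma^2-\sigma_*^2$, $\eta^2=a_p^2+(k+1)a_q^2$ and*

$$N=a_p\|\delta\|_1+a_q\big(\|H\|_{2,1}+\|M_{S^c}\|_{2,1}+\sqrt k\,\|M\|_F^2+|t|\big).$$

*There are a constant $C_0=C_0(n,K,K_1,T)$ and a random variable $U\ge0$ with $EU\le C_0\eta^2$ such that, at all these points simultaneously,*

$$(P-P_m)(F_\phi-F_{\phi_*})\le C_0N+U .$$

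*Proof.* In this proof constants may also depend on $K_1$ and $T$. Put $G_\phi=F_\phi-F_{\phi_*}$. If $\eta>1$, take $U=2(P+P_m)w$. So assume $\eta\le1$.

Let $\nu_j=2^j\eta$ for $j=0,\dots,J$, where $J$ is the first index with $\nu_J\ge1$. Then $\nu_j\le2$ and $J\le C\log m$. In Steps 1–3, fix $\nu=\nu_j$ and put $B=1/\nu$. We have

$$Ba_p\le1,\qquad Ba_q\le1,\qquad B\sqrt k\,a_q\le1.\tag{A.3}$$

*Step 1: linearization.* We use the contraction inequality of Maurer (2016), in the form that allows an additive offset. Let $\zeta$ and $g$ be bounded real functions, and $\chi$ a bounded vector function, with $\zeta(\theta)-\zeta(\tilde\theta)\le|\chi(\theta)-\chi(\tilde\theta)|$. For a random sign $\varepsilon$ and a vector $\boldsymbol\varepsilon$ of independent signs,

$$E\sup_\theta\{\varepsilon\zeta(\theta)+g(\theta)\}\le E\sup_\theta\{\sqrt2\langle\boldsymbol\varepsilon,\chi(\theta)\rangle+g(\theta)\}.$$

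Indeed, the left side equals $\frac12\sup_{\theta,\tilde\theta}\{\zeta(\theta)-\zeta(\tilde\theta)+g(\theta)+g(\tilde\theta)\}$. Apply Khintchine's inequality $|x|\le\sqrt2E|\langle\boldsymbol\varepsilon,x\rangle|$ and move the expectation outside the supremum. The absolute value can then be dropped by symmetry in $\theta$ and $\tilde\theta$, which gives the right side.

For a constant $C_2$ chosen below, define

$$U_j=\sup_{N\le\nu}\big\{(P-P_m)(G_\phi1\{w\le B\})-C_2N\big\}.$$

This is nonnegative, since $\phi_*$ is admissible. Symmetrize, condition on the data, and apply the contraction inequality to one subject at a time. With $\Delta=\Psi-L_*L_*'$, this gives

$$EU_j\le E\sup_{N\le\nu}\Big\{2\sqrt2\,\big(g'\delta+\langle W,\Delta\rangle+g_0t\big)-C_2N\Big\},\tag{A.4}$$

where

$$g=\frac1m\sum_i\bar w_iX_i'\boldsymbol\varepsilon_i,\qquad W=\frac1m\sum_i\bar w_iZ_i'E_iZ_i,\qquad g_0=\frac1m\sum_i\bar w_i\operatorname{tr}E_i .$$

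Here $\bar w_i=w_i1\{w_i\le B\}$, and the vectors $\boldsymbol\varepsilon_i$ and $n_i\times n_i$ matrices $E_i$ consist of independent signs.

*Step 2: concentration.* Each coordinate of $g$, the number $g_0$, and $u'Wx$ for fixed unit vectors $u,x$ is an average of independent centered variables of the form $\bar w\chi$. By C2, $(E|\chi|^l)^{1/l}\le Cl$. Hölder's inequality gives, for integers $l\ge2$,

$$E|\bar w\chi|^l\le B^{l-2}(Ew^3)^{2/3}(E|\chi|^{3l})^{1/3}\le l!\,C^lB^{l-2}.$$

By Bernstein's inequality, each such average exceeds $C(\sqrt{\tau/m}+B\tau/m)$ in absolute value with probability at most $2e^{-\tau}$.

Let $Y$ be the least number for which all of the following hold, with a suitable constant $C$:

- $\|g\|_\infty\le CYa_p$ and $|g_0|\le CYa_q$;
- $\|(W+W')u\|_\infty\le CYa_q|u|$ for each column $u$ of $L_*$;
- $|u'Wx|\le CY(a_q\sqrt h+Ba_q^2h)$ for all $1\le h\le q$ and all unit vectors $u,x$ with at most $h$ nonzero entries.

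For $z\ge1$, take $\tau=10z\log(pm)$ for $g$ and $\tau=10z\log(qm)$ for the other bounds in the first two lines, and use (A.3). For the third line, $1/4$-nets on all supports contain at most $(9q)^{2h}$ pairs, and we take $\tau=10zh\log(qm)$. A union bound gives $\Pr(Y>z)\le Cm^{-2z}$. Hence $E(Y-1)_+\le Cm^{-2}$.

*Step 3: the linear process.* Let $u\ne0$ and $h=\lceil\|u\|_1^2/|u|^2\rceil$, so that $h\le\min(q,2\|u\|_1^2/|u|^2)$. Split $u$ into blocks of $h$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $|u|+\|u\|_1/\sqrt h\le2|u|$. Therefore

$$|u'Wu|\le CY\big(a_q|u|\,\|u\|_1+Ba_q^2\|u\|_1^2\big).$$

The columns $u_l$ of any matrix $G$ satisfy $\sum_l\|u_l\|_1^2\le\|G\|_{2,1}^2$, by Minkowski's inequality. Summing over columns and using Cauchy–Schwarz gives

$$|\langle W,GG'\rangle|\le CY\big(a_q\|G\|_F\|G\|_{2,1}+Ba_q^2\|G\|_{2,1}^2\big).\tag{A.5}$$

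This bound does not depend on the rank of $G$.

Now write $\Delta=(L_*H'+HL_*')+HH'+MM'$, and suppose that $N\le\nu$, so that $BN\le1$. We treat the three terms in turn.

- Each row of $(W+W')L_*$ has norm at most $CYa_q\|L_*\|_F$. The first term contributes at most $CYa_q\|H\|_{2,1}\le CYN$.
- Since $\|H\|_F\le2\sqrt T$, (A.5) bounds the second by $CY(N+BN^2)\le CYN$.
- For the third, use $\|M\|_{2,1}\le\sqrt k\|M\|_F+\|M_{S^c}\|_{2,1}$ and $\|M\|_F\le\sqrt T$. These give $a_q\|M\|_F\|M\|_{2,1}\le CN$. By (A.3), they also give $Ba_q^2\|M\|_{2,1}^2\le2(B\sqrt k\,a_q)N+2BN^2\le4N$.

Also $|g'\delta|+|g_0t|\le CYN$. We can thus choose $C_2$ so that the expression in braces in (A.4) is at most $C_2(Y-1)N$. It follows that $EU_j\le Cm^{-2}$.

*Step 4: large weights.* Put $\tau_j=w1\{w>1/\nu_j\}$. Then $P\tau_j\le K_1\nu_j^2$ and $P\tau_j^2\le K_1\nu_j$. For a point with $N\le\nu_J$, let $j$ be the least index with $N\le\nu_j$. Then

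$$(P-P_m)G_\phi\le C_2N+U_j+2(P+P_m)\tau_j .$$

If $j=0$, the last term has mean at most $4K_1\eta^2$. If $j\ge1$, then $\nu_j<2N$, and the last term is at most

$$CN+2\{(P_m-P)\tau_j-\nu_j\}_+ .$$

The positive part has mean at most $P\tau_j^2/(4m\nu_j)\le C/m$. Finally, if $N>\nu_J\ge1$, then

$$(P-P_m)G_\phi\le2(P+P_m)w\le CN+2\{(P_m-P)w-1\}_+ ,$$

and this positive part also has mean at most $C/m$.

Let $U$ be the sum of all these nonnegative remainders, including the $U_j$. Then $EU\le C\eta^2+C(J+2)/m\le C\eta^2$, because $\log(m)/m\le a_q^2$. ∎

We will use the special case $\phi_*=\phi^\circ=(0,0,1)$, $k=r=0$, $S=\emptyset$ and $M=\Psi^{1/2}$. There $\eta^2=a_p^2+a_q^2$ and

$$N=a_p\|\beta\|_1+a_q\|d\|_1+a_q(\sigma^2-1).\tag{A.6}$$

### A.3 Localization

**Lemma 3.** *Suppose that $\operatorname{pen}(\phi_0)\le4K^2$. There is a constant $T\ge K$ such that, for $A$ large enough, the event $\mathcal A=\{\operatorname{tr}\hat\Psi\le T,\ \hat\sigma^2\le T\}$ satisfies $\Pr(\mathcal A^c)\le C(a_p^2+a_q^2)$.*

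*Proof.* By Chebyshev's inequality, $P_m\ell_0\le P\ell_0+1$ outside an event of probability $C/m$. We work where this holds. By (1),

$$P_m\ell_{\hat\phi}+\operatorname{pen}(\hat\phi)\le C_3$$

for a constant $C_3$. Both terms are nonnegative, and $\ell_{\hat\phi}\ge\log\hat\sigma$. Hence $\hat\sigma\le e^{C_3}$ and $a_q\|\hat d\|_1\le C_3/A$.

Let $F(\mu,V)=\min\{\frac12\log\det V,\,b_1\}$. This function is bounded and Lipschitz, and $F_{\phi^\circ}=0$. Use $\det(I+Z\Psi Z')\ge1+\operatorname{tr}Z\Psi Z'$ and (A.2). For any $\phi=(0,\Psi,1)$ with $\operatorname{tr}\Psi=T$, they give

$$PF_\phi\ge c\min\{\tfrac12\log(1+cT),\,b_1\}.$$

Choose $b_1$, and then $T\ge\max(K,e^{2C_3})$, so that the right side is at least $C_3+2$.

Suppose that $\operatorname{tr}\hat\Psi>T$, and put $\tilde\phi=(0,\,T\hat\Psi/\operatorname{tr}\hat\Psi,\,1)$. Monotonicity of the determinant gives $P_mF_{\tilde\phi}\le P_m\ell_{\hat\phi}\le C_3$. Lemma 2 and (A.6) then give

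$$2\le(P-P_m)F_{\tilde\phi}\le C_0C_3/A+U .$$

For $A\ge C_0C_3$ this forces $U\ge1$, which has probability at most $C_0(a_p^2+a_q^2)$. ∎

### A.4 A factorization

The bound on $H$ below is Lemma 5.4 of Tu et al. (2016). We include its proof, together with the treatment of the extra columns $M$.

**Lemma 4.** *Let $\Psi_0=L_0L_0'$, where $L_0$ is $q\times r$ and $L_0'L_0\succeq\psi I$. Every $\Psi\succeq0$ can be written as $\Psi=LL'+MM'$, with $L=L_0+H$, so that $\Delta=\Psi-\Psi_0$ and $\Delta_1=LL'-\Psi_0$ satisfy*

$$\|H\|_F^2\le2\|\Delta\|_F^2/\psi,\qquad\|\Delta_1\|_*\le\sqrt{2r}\,\|\Delta\|_F .$$

*Proof.* The case $r=0$ is trivial. Otherwise take a thin singular value decomposition $\Psi^{1/2}L_0=O_1\Sigma O_2'$. Put $O=O_1O_2'$, $L=\Psi^{1/2}O$ and $M=\Psi^{1/2}(I-OO')$. Then $LL'+MM'=\Psi$, $L'L_0=O_2\Sigma O_2'\succeq0$ and $M'L_0=0$.

It follows that $\langle\Delta_1,MM'\rangle=\|L'M\|_F^2\ge0$, so $\|\Delta_1\|_F\le\|\Delta\|_F$. Since $\Delta_1$ has rank at most $2r$, the second inequality follows.

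The matrix $H'L_0$ is symmetric, and expansion gives

$$\|\Delta_1\|_F^2=\|H'H+\sqrt2H'L_0\|_F^2+\operatorname{tr}\Big[\big\{(4-2\sqrt2)L'L_0+(2\sqrt2-2)L_0'L_0\big\}H'H\Big].$$

The right side is at least $\psi\|H\|_F^2/2$. ∎

### A.5 Proofs of the main results

*Proof of Theorem 1.* Take $A\ge1$. In part (a) we may assume that the expression in braces is at most one, and in part (b) that $\rho\le1$. In either case $\operatorname{pen}(\phi_0)\le4K^2$, so Lemma 3 applies. The probability of $\mathcal A^c$ is then within the claimed bound, and it remains to work on $\mathcal A$.

Write $\mathcal E=\mathcal E(\hat\phi)$. Since $f\le\ell-\ell_0$, (1) gives

$$\mathcal E\le\operatorname{pen}(\phi_0)-\operatorname{pen}(\hat\phi)+(P-P_m)f_{\hat\phi}.\tag{A.7}$$

From now on $C_0$ is the constant of Lemma 2 for $F=f$, and $A\ge4C_0$.

(a) Apply Lemma 2 at $\phi^\circ$. The penalty at $\hat\phi$ absorbs the first two terms of (A.6), so

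$$\mathcal E\le\operatorname{pen}(\phi_0)+C_0Ta_q+U+|(P-P_m)f_{\phi^\circ}| .$$

The last two terms have means at most $C(a_p^2+a_q^2)$ and $Cm^{-1/2}$. Lemma 1(ii) completes the proof.

(b) Let $r=\operatorname{rank}\Psi_0$, so that $r\le K/\psi$. Factor $\hat\Psi$ by Lemma 4. The rows of $L_0$ outside $S_r$ vanish. Apply Lemma 2 with $\phi_*=\phi_0$ and $S=S_r$. Since $f_{\phi_0}=0$, (A.7) becomes

$$\mathcal E\le\operatorname{pen}(\phi_0)-\operatorname{pen}(\hat\phi)+C_0N+U,\qquad EU\le C\rho.\tag{A.8}$$

Put $\gamma=\sqrt{\mathcal E/\psi}$. On $\mathcal A$ we have $\|\Delta\|_F\le2T$, so Lemmas 1 and 4 give

$$\min(|\delta|,K)\le C\sqrt{\mathcal E},\qquad \|H\|_F+\|\Delta_1\|_*\le C\gamma .$$

We next bound $t$ and $M$, using

$$\sqrt n\,\|V-V_0\|_F\ge|\operatorname{tr}(V-V_0)|=\big|\,n_it+\|ZM\|_F^2+\operatorname{tr}Z\Delta_1Z'\,\big| .$$

Here $Z$ is a fresh design and $\hat\phi$ is held fixed. By (A.1) and Markov's inequality, the right side is at least $|t|-C(\|M\|_F^2+\|\Delta_1\|_*)$ with probability at least $1/2$. If $t=0$, then by (A.1) and (A.2) it is at least $c\|M\|_F^2-C\|\Delta_1\|_*$ with probability at least $c$. Both $|t|$ and $\|M\|_F^2$ are at most $T$, so Lemma 1(ii) yields

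$$|t|\le C(\gamma+\|M\|_F^2),\qquad\text{and}\qquad\|M\|_F^2\le C\gamma\ \text{ if }t=0.\tag{A.9}$$

The second bound reflects the known fact that positive semidefiniteness can replace a trace penalty (Slawski, Li and Hein, 2015). We now divide the right side of (A.8) into four groups.

*Fixed effects.* For real numbers, $|x_0|-|x|+\frac12|x-x_0|\le\frac32\min(|x-x_0|,|x_0|)$. Use this on $S_f$, together with $|\beta_0|^2-|\hat\beta|^2\le2K\min(|\delta|,K)$. The two penalties on $\beta$ and the term $C_0a_p\|\delta\|_1$ then contribute at most

$$C(\sqrt s\,\lambda_1^f+\lambda_2^f)\sqrt{\mathcal E}-\tfrac12\lambda_1^f\|\hat\beta_{S_f^c}\|_1 .$$

*Lasso on the standard deviations.* We have $\hat d_j^2=|L_j|^2+|M_j|^2$. For $j\in S_r$ this gives $d_{0j}-\hat d_j\le|H_j|$. For $j\notin S_r$ it gives $|H_j|+|M_j|\le2\hat d_j$. Since $C_0a_q\le\lambda_1^r/4$,

$$\lambda_1^r(\|d_0\|_1-\|\hat d\|_1)+C_0a_q(\|H\|_{2,1}+\|M_{S_r^c}\|_{2,1})\le C\sqrt k\,\lambda_1^r\gamma-\tfrac12\lambda_1^r\|\hat d_{S_r^c}\|_1 .$$

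*Ridge on the standard deviations.* Here

$$\lambda_2^r(\operatorname{tr}\Psi_0-\operatorname{tr}\hat\Psi)=-\lambda_2^r(\operatorname{tr}\Delta_1+\|M\|_F^2)\le C\lambda_2^r\gamma-\lambda_2^r\|M\|_F^2 .$$

*The rest of $N$.* By (A.9),

$$C_0a_q(\sqrt k\|M\|_F^2+|t|)\le Ca_q\gamma+C_4\sqrt k\,a_q\|M\|_F^2 .$$

Take $A\ge C_4$. If $\lambda_2^r\ge A\sqrt k\,a_q$, the negative ridge term absorbs the last summand. If instead $\sigma$ is held at $\sigma_0$, then $t=0$, and by (A.9) that summand is at most $C\sqrt k\,\lambda_1^r\gamma$.

Adding the four groups gives

$$\mathcal E+\tfrac12\lambda_1^f\|\hat\beta_{S_f^c}\|_1+\tfrac12\lambda_1^r\|\hat d_{S_r^c}\|_1\le C\sqrt{\rho\,\mathcal E}+U\le\tfrac12\mathcal E+C\rho+U .$$

Rearrange, use Lemma 1(ii), and take expectations. ∎

*Proof of Theorem 2.* We use Fano's and Assouad's lemmas (Tsybakov, 2009), with constructions modeled on those for sparse regression (Raskutti, Wainwright and Yu, 2011) and sparse principal components (Cai, Ma and Wu, 2013).

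For $V,\tilde V\succeq I$, the Kullback–Leibler divergence between $N(\mu,V)$ and $N(\tilde\mu,\tilde V)$ is at most $\frac12(|\mu-\tilde\mu|^2+\|V-\tilde V\|_F^2)$. To see this, bound the covariance part by its symmetrized version $\frac12\operatorname{tr}\{V^{-1}(V-\tilde V)\tilde V^{-1}(V-\tilde V)\}$. By C2 and (A.1), the divergence between two laws of the whole sample is therefore at most

$$Cm\big(|\beta-\tilde\beta|^2+\|\Psi-\tilde\Psi\|_*^2\big).\tag{A.10}$$

We also use $\|uu'-\tilde u\tilde u'\|_*\le(|u|+|\tilde u|)\,|u-\tilde u|$.

*Unknown supports.* For $1\le j\le D/8$ there is a set $\mathcal X\subset\{0,1\}^D$ of vectors with $j$ ones, with pairwise Hamming distance at least $j/2$ and $\log|\mathcal X|\ge c\,j\log(D/j)$ (Massart, 2007, Lemma 4.10). We may assume $|\mathcal X|\ge8$, since otherwise vectors with disjoint supports form a larger such set. For a small constant $c_1\le1$ put

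$$\gamma^2=c_1\min\{\log(D/j)/m,\ 1/j\}.$$

Consider two families indexed by $x\in\mathcal X$.

- With $(D,j)=(p,s)$, take $\beta=\gamma x$ and $\Psi=0$.
- With $(D,j)=(q-1,k-1)$, take $\beta=0$ and $\Psi=uu'$, where $u=(1,\gamma x')'$.

Both lie in $\mathcal S(s,k,\psi)$, since $1\le|u|^2\le2$. Within each family the squared distances are at least $\gamma^2j/2$. In the second family this follows from the first row of $\Psi$. By (A.10), the divergences are at most $Cm\gamma^2j\le\frac14\log|\mathcal X|$. Fano's lemma gives risk at least

$$c\gamma^2j\ge c\min\{1,\ j\log(D/j)/m\}.\tag{A.11}$$

The two families together give the first term in (a).

*Unknown loadings.* For $\Xi\in\{-1,1\}^{(k-r)\times r}$, take $\beta=0$ and $\Psi=LL'$, where

$$L=r^{-1/2}\begin{pmatrix}I_r\\ \gamma\Xi\\ 0\end{pmatrix},\qquad \gamma^2=c_1\min\{r^2/m,\ 1/k\}.$$

The trace is at most $2$, and the nonzero eigenvalues are at least $1/r\ge\psi$. Changing one sign moves one column of $L$, of length at most $\sqrt{2/r}$, by $2\gamma/\sqrt r$. By (A.10), neighboring laws have divergence at most $Cm\gamma^2/r^2\le1/2$.

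By Assouad's lemma, for any estimator there is a $\Xi$ at which the expected number of wrong signs is at least $(k-r)r/4$. The matrix $\Psi$ contains the block $\gamma\Xi/r$, so each wrong sign adds at least $\gamma^2/r^2$ to the loss. These contributions total at most one, so capping the loss does not affect them. The risk is thus at least $ck\gamma^2/r\ge c\min(kr/m,1/r)$. This proves (a).

*The $\ell_1$ balls.* Use the two families leading to (A.11), with

$$s=\max\{1,\lfloor R_f/a_p\rfloor\},\qquad k-1=\max\{1,\lfloor(R_r-1)/a_q\rfloor\}.$$

In the first family $\gamma\le\min(a_p,1)$, so $\|\beta\|_1=\gamma s\le R_f$. In the second $\gamma\le\min(a_q,1)$, so $\|d\|_1=1+\gamma(k-1)\le R_r$.

The assumptions give $s\le p^{1-\kappa}$, $k\le q^{1-\kappa}$ and $p,q\ge\sqrt m$. For large $m$ we therefore have $j\le D/8$ in both families. Moreover, $\log(D/j)$ is at least $(\kappa/3)\log(pm)$ in the first and $(\kappa/3)\log(qm)$ in the second. Since $sa_p^2\ge R_fa_p/2$ and $(k-1)a_q^2\ge R_ra_q/4$, (A.11) proves (b). ∎

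*Proof of Corollary 1.* Part (i) is Theorem 1(a) combined with Theorem 2(b). Part (ii) follows from (i), because $\|\beta_0\|_1\le K\sqrt s$ and $\|d_0\|_1\le\sqrt{Kk}$. Part (iii) is Theorem 1(b). Under the final conditions, $\log(p/s)\asymp\log(pm)$ and $\log(q/k)\asymp\log(qm)$, and for large $m$ we have $s\le p/8$ and $k\le q/8$. The remaining claims follow by comparing (ii) and (iii) with Theorem 2(a). ∎
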